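\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Round Exponent for Loosely Coupled Convex Problems with Broadcast Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exponent in the number of communication rounds needed for loosely coupled convex problems. Each of $N$ agents holds a private function of at most $d$ variables, where $d\ge2$ is fixed, and broadcasts $B$ bits per round. Computation is not counted, and there is a primal-dual solution of norm at most one. We give a cutting-plane method that reaches residual $\epsilon$ in $1+\epsilon^{-1+2/d}B^{-2/d}$ rounds, up to a factor polylogarithmic in $N/\epsilon$. For local functions with condition number $\kappa$ it uses $1+\kappa^{1/2-1/d}B^{-2/d}$ rounds, again up to logarithmic factors. For polynomially many agents, even one-bit messages thus improve polynomially on the orders $1/\epsilon$ and $\sqrt\kappa$ of ADMM-type methods. For every $d\ge3$ we prove that these exponents are optimal among all randomized protocols, in the second case at accuracy $1/\kappa$. The hard problems have polynomially many agents, and no variable is shared by more than three of them.
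\end{abstract}

\section{Introduction}
This paper concerns problems of the form
\begin{equation}\label{eq:P}
\minimize_{x\in\R^n}\quad f_1(x_{J_1})+\dots+f_N(x_{J_N}),
\end{equation}
where $f_i\colon\R^{|J_i|}\to\R\cup\{\infty\}$ is closed, proper, convex and known only to agent $i$. Local constraints are included in $f_i$. We write $\mathcal I_j=\{i\mid j\in J_i\}$ for the agents that share $x_j$. The coupling is loose in the sense that $|J_i|\le d$ for a fixed $d$, while $N$ may be large.

A standard solver for \eqref{eq:P} is the alternating direction method of multipliers (ADMM), \cite{boyd}. It needs $O(\sqrt\kappa\log(1/\epsilon))$ rounds when the local functions have condition number $\kappa$, \cite{gb}. For general convex functions its accelerated form reaches residual $\epsilon$ in $O(1/\epsilon)$ rounds, \cite{kim}. Distributed interior-point methods bring in second order information, e.g.\ see \cite{ns,akhw,pha}, but their Newton step bounds grow like $\sqrt N$. Annergren, Khoshfetrat Pakazad, Hansson and Wahlberg \cite{akhw} compute the Newton directions by ADMM. In their first experiment this lowers the number of factorizations from $8194$ to $80$, and raises the number of iterations that involve communication from $304$ to $17453$. This leads to a basic question. Can any method turn loose coupling into fewer rounds than ADMM needs, and if so, how few?

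Arjevani and Shamir \cite{as} showed that the orders $\sqrt\kappa$ and $1/\epsilon$ cannot be improved for high-dimensional local functions, provided that the iterates obey a span condition. They asked for multi-round lower bounds without such a condition. The unconditional bounds in \cite{tl,ak} concern the total number of bits. For low-dimensional local functions, the cutting-plane methods of \cite{dong,ghad} need nearly linearly many oracle calls in total, but their bounds on the number of steps grow linearly with $N$. Pointer chasing has given polynomial round lower bounds for weighted cut problems, \cite{ack}. We are not aware of an earlier method for \eqref{eq:P} that improves on the exponents of ADMM with short messages and only logarithmic dependence on $N$.

\subsection*{Contribution}
We answer the question when the agents can broadcast, or talk to a coordinator, and computation is free. Fix $d\ge3$ and suppose that $N$ is polynomial in $1/\epsilon$ or $\kappa$. Up to subpolynomial factors, the worst-case number of rounds with $B$-bit messages is
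\[
1+\epsilon^{-1+2/d}B^{-2/d}\qquad\text{and}\qquad 1+\kappa^{1/2-1/d}B^{-2/d},
\]
for general problems with a bounded solution and for $\kappa$-conditioned problems at accuracy $1/\kappa$, respectively. In particular,
\begin{itemize}
\item the exponent $1/2$ of ADMM is not optimal for any fixed $d$. With messages of logarithmic length the right exponent is $1/6$ for $d=3$ and $1/4$ for $d=4$.
\item no protocol has a better exponent than ours. This includes interior-point methods whose Newton systems are solved centrally at no cost.
\end{itemize}

The method has two ingredients. The first is a description of a convex function, near an approximate solution, to accuracy $\delta^2$ by about $\delta^{2-d}$ cuts. Its proof refines Dudley's packing argument \cite{dud}, which would give $\delta^{-d}$. The second is a sequence of simultaneous cuts through the center of a weighted entropic barrier, cf.\ \cite{be}. The idea of charging central cuts to a barrier potential is from \cite{dong,ghad}. Here the weights adapt to the iterates, so that the accuracy of the initial description shortens the sequence.

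The lower bound embeds pointer chasing, \cite{nw}, in a sparse system of linear inequalities. It borrows the fixing of over-represented entries from \cite{gpw,myz}, and local codeword variables from \cite{fwk}.

\subsection*{Outline}
Section~\ref{sec:lcp} defines the model and states the theorems. The method is given in Section~\ref{sec:method} and the hard problems in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes. Appendices~\ref{app:upper} and~\ref{app:lower} contain the longer proofs for the upper and the lower bound, respectively.

\subsection*{Notation}
Norms are Euclidean, $f^*$ is the convex conjugate of $f$, and $\avg$ denotes a uniform average. A function is $L$-smooth if its gradient is $L$-Lipschitz. A \emph{cut} of $f$ is an affine function that lies below $f$ everywhere. Constants in $O(\cdot)$ may depend on $d$, and in the lower bound also on $\eta$. The auxiliary symbols of the upper bound are independent of those of the lower bound.

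\section{Loosely Coupled Problems}\label{sec:lcp}
Let agent $i$ keep a copy $w^i$ of $x_{J_i}$ and a multiplier $g^i$ of the same size. Put $W=(w^1,\dots,w^N)$, $G=(g^1,\dots,g^N)$, $z=(W,G)$ and $z^i=(w^i,g^i)$. The consistent copies form the subspace $\mathcal V=\{(x_{J_1},\dots,x_{J_N})\mid x\in\R^n\}$. We define
\[
\cZ=\mathcal V\times\mathcal V^\perp,\qquad z^\sharp=(G,W),\qquad Q(w,g)=\ip wg .
\]
The map $z\mapsto z^\sharp$ exchanges $\cZ$ and $\cZ^\perp$, and $Q(z)=\sum_iQ(z^i)$ vanishes on $\cZ$. A primal-dual solution is a point $z_*\in\cZ$ with $g_*^i\in\partial f_i(w_*^i)$ for all $i$. \emph{We assume that there is one with $\|z_*\|\le1$.} Any other known bound $a$ reduces to this case on replacing $f_i(w)$ by $f_i(aw)/a^2$.

\subsection{Communication Model and Main Results}
The coupling structure $J_1,\dots,J_N$ and all parameters are public. In each round, all agents simultaneously broadcast $B$ bits each. A message may depend in any way on the sender's function, on the earlier rounds and on shared randomness. In the end every agent outputs its own variables, and the result has to be correct with probability at least $2/3$. We consider two tasks.
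\begin{itemize}
\item[$\mathsf G(\epsilon)$:] Output $z$ with $g^i\in\partial f_i(w^i)$ for all $i$ and $\dist(z,\cZ)\le\epsilon$. Thus all local constraints hold, and the primal and dual residuals are at most $\epsilon$.
\item[$\mathsf S(\kappa,\epsilon)$:] Every $f_i$ is $\mu$-strongly convex and $1/\mu$-smooth, with $\mu=\kappa^{-1/2}$. Output $W$ with $\|W-W_*\|\le\epsilon$.
\end{itemize}
The symmetric constants in the second task are obtained by multiplying the objective by a scalar.

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $B\ge1$, $\kappa\ge4$ and $0<\epsilon\le1/2$. For every coupling structure with $|J_i|\le d$, there are deterministic protocols that solve $\mathsf S(\kappa,\epsilon)$ and $\mathsf G(\epsilon)$ in
\[
O\Big(\big(1+\kappa^{\frac12-\frac1d}B^{-\frac2d}\big)\log^6(N\kappa)\log\frac\kappa\epsilon\Big)
\quad\text{and}\quad
O\Big(\big(1+\epsilon^{-1+\frac2d}B^{-\frac2d}\big)\log^7\frac N\epsilon\Big)
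\]
rounds, respectively.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $\eta>0$. Let $1/\epsilon$ and $\kappa$ be sufficiently large in terms of $d$ and $\eta$, and let $B\ge1$. There are coupling structures with $|J_i|\le d$ and $|\mathcal I_j|\le3$ such that
\begin{enumerate}
\item[(a)] $N\le\epsilon^{-(d+3)}$ and every protocol for $\mathsf G(\epsilon)$ needs at least $\lfloor\epsilon^{-1+2/d+\eta}B^{-2/d}\rfloor$ rounds, even if all $f_i$ are indicator functions of polyhedra;
\item[(b)] $N\le\kappa^{(d+3)/2}$ and every protocol for $\mathsf S(\kappa,1/\kappa)$ needs at least $\lfloor\kappa^{1/2-1/d-\eta}B^{-2/d}\rfloor$ rounds.
\end{enumerate}
\end{theorem}

\subsection{Relation Between the Two Tasks}
By the next lemma, it is enough to prove the upper bound for $\mathsf S$ and the lower bound for $\mathsf G$.

\begin{lemma}\label{lem:red}
For $\kappa\ge4$, a protocol for $\mathsf S(\kappa,1/\kappa)$ yields a protocol for $\mathsf G(4\mu)$ with the same coupling structure, message length and number of rounds.
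\end{lemma}
\begin{proof}
The function
\[
\tilde f_i(v)=(1-\mu^2)\min_w\Big\{f_i(w)+\frac{\|w-v\|^2}{2\mu}\Big\}+\frac\mu2\|v\|^2
\]
is $\mu$-strongly convex and $1/\mu$-smooth. The graph of its gradient consists of the points $(w+\mu g,g+\mu w)$ with $g\in\partial f_i(w)$. The solution of the problem with these functions is therefore $\tilde z=y+\mu y^\sharp\in\cZ$, where each $y^i$ lies on the graph of $\partial f_i$. Monotonicity and $Q(\tilde z-z_*)=0$ give
\[
0\le Q(y-z_*)=Q(\tilde z-z_*-\mu y^\sharp)=\mu\ip{z_*}{y}-\mu\|y\|^2-\mu^2Q(y).
\]
Since $|Q(y)|\le\|y\|^2/2$ and $\mu\le1/2$, we get $\|y\|\le4/3$ and $\|\tilde z\|\le2$.

After rescaling, the given protocol finds $\hat W$ within $2\mu^2$ of $\tilde W$. Agent $i$ outputs $w^i=\prox_{\mu f_i}(\hat w^i)$ and $g^i=(\hat w^i-w^i)/\mu$. Firm nonexpansiveness gives $\|z-y\|\le2\mu$. Hence $\dist(z,\cZ)\le2\mu+\mu\|y\|\le4\mu$.
\end{proof}

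\section{A Distributed Cutting-Plane Method for Loosely Coupled Problems}\label{sec:method}
We consider $\mathsf S(\kappa,\epsilon)$ and use the duality gap
\[
H(z)=\sum_{i=1}^NH_i(z^i),\qquad H_i(w,g)=f_i(w)+f_i^*(g).
\]
It is $\mu$-strongly convex and $1/\mu$-smooth, and $H^*(p)=H(p^\sharp)$. Since $H(z_*)=0$ and $\nabla H(z_*)=z_*^\sharp\perp\cZ$, every $z\in\cZ$ satisfies
\begin{equation}\label{eq:gap}
\frac\mu2\max\big\{\|z-z_*\|^2,\ \|\nabla H(z)-z_*^\sharp\|^2\big\}\le H(z)\le\frac1{2\mu}\|z-z_*\|^2 .
\end{equation}

The method runs in stages. A stage starts from a public point $z_0\in\cZ$ and a public bound $H(z_0)\le\gamma$, and it halves the bound. During the stage, agent $i$ replaces $f_i$ by
\[
w\mapsto\gamma^{-1}\big[f_i(w_0^i+\sqrt\gamma w)-\ip{g_0^i}{w_0^i+\sqrt\gamma w}+f_i^*(g_0^i)\big].
\]
The new gap at $z\in\cZ$ is the old gap at $z_0+\sqrt\gamma z$ divided by $\gamma$. We may therefore assume that $z_0=0$, $\gamma=1$ and
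\begin{equation}\label{eq:norm}
\min f_i=f_i^*(0)=0,\qquad s_i:=f_i(0)=-\min f_i^*,\qquad \sum_is_i\le1 .
\end{equation}
In these coordinates, \eqref{eq:gap} gives $\|z_*\|^2\le2/\mu$. We fix
\[
\ell=\log_2(N\kappa),\quad c=\frac1{100},\quad\zeta=\frac1{100N},\quad\lambda=\frac\mu{24},\quad D=1+\sqrt{3/\lambda},
\]
and a resolution $\delta\in[\kappa^{-1/4},1]$ that is chosen later.

\subsection{Models and Stopping Criterion}
All messages are cuts of $f_i$ or $f_i^*$. The model $M_i(w,g)$ is the largest known cut of $f_i$ at $w$ plus the largest known cut of $f_i^*$ at $g$. Thus $M=\sum_iM_i\le H$.

The cuts that we use have slope at most $2D/\mu$. This includes the tangent planes at points of norm at most $D$, since \eqref{eq:norm} bounds $\|\nabla f_i(0)\|$ and $\|\nabla f_i^*(0)\|$ by $\sqrt{2/\mu}$. To send a cut of $f_i$, the agent moves its slope to the nearest point $p$ of a fine grid that contains $0$, and rounds the offset $-f_i^*(p)$ downwards. On the range in question, the values and gradients of $f_i^*$ are polynomial in $\kappa$. Hence $O(\ell)$ bits describe a cut that is lower than the original one by at most $\zeta$ on $\|w\|\le D$. Cuts of $f_i^*$ are treated in the same way.

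A stage has achieved its goal once
\[
m_*:=\min_{z\in\cZ}\big\{M(z)+\lambda\|z\|^2\big\}\ge-1/4 .
\]

\begin{lemma}\label{lem:cert}
If $m_*\ge-1/4$, then a point $z_+\in\cZ$ with $H(z_+)\le1/2$ can be computed from $M$.
\end{lemma}
\begin{proof}
Let $\bar z$ attain $m_*$. Choose $p\in\partial M(\bar z)$ with $p+2\lambda\bar z\perp\cZ$, and put $z_+=(p+2\lambda\bar z)^\sharp$. Then
\[
H(p^\sharp)=H^*(p)\le M^*(p)=\ip p{\bar z}-M(\bar z)=-m_*-\lambda\|\bar z\|^2 .
\]
Convexity and \eqref{eq:gap} give
\begin{align*}
H(z_+)&\le H(p^\sharp)+2\lambda\|\nabla H(z_+)\|\,\|\bar z\|\\
&\le\frac14+\lambda\|\nabla H(z_+)\|^2\le\frac14+\frac{4\lambda}\mu\big(1+H(z_+)\big).
\end{align*}
As $4\lambda/\mu=1/6$, the claim follows.
\end{proof}

Since $H_i\ge\max\{Q,-s_i\}$, the function
\[
Q_i(z^i)=(1-c)^2Q(z^i)-4cs_i-4\zeta
\]
satisfies
\begin{equation}\label{eq:target}
Q_i\le H_i-2\zeta,\qquad\sum_iQ_i(z^i)\ge-0.08\quad\text{for }z\in\cZ .
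\end{equation}
So $M_i$ only has to reach $Q_i$. This takes fewer cuts than approximating $H_i$.

\subsection{Initial Cuts}
Every agent first runs Algorithm~\ref{alg:init} on its own.

\begin{algorithm}[ht]
\caption{Initial Cuts of Agent $i$}\label{alg:init}
\begin{algorithmic}[1]
\State Start with the constant cuts $0$ of $f_i$ and $-s_i$ of $f_i^*$.
\For{$r=D,D/2,D/4,\dots$, ending with the first $r$ such that $r^2\le\zeta$}
\State Set $b=\sqrt{2r^2+2s_i}$ and $\tau=\delta^2r^2+2cs_i$.
\While{some $\|(w,g)\|\le r$ has $M_i(w,g)<(1-c)^2Q(w,g)-2\tau$}
\State Among cuts of $f_i$ with slope at most $b$, add one that is largest at $(1-c)w$.
\State Among cuts of $f_i^*$ with slope at most $b$, add one that is largest at $(1-c)g$.
\EndWhile
\EndFor
\State Round and broadcast all cuts.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:init}
Algorithm~\ref{alg:init} produces $O(\ell^5\delta^{2-d})$ cuts. The broadcast model satisfies $M_i\ge-s_i-2\zeta$ everywhere, and
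\begin{equation}\label{eq:deficit}
M_i(z^i)\ge Q_i(z^i)-8\delta^2\|z^i\|^2\qquad\text{for }\|z^i\|\le D .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:init}.

\subsection{Central Cuts}
For a weight $\beta_i>0$ and $y$ uniform in the ball of radius $D$ in $\R^{2|J_i|}$, let
\[
\Lambda_i(p)=\beta_i\log\E_y\exp\big((\ip py-M_i(y))/\beta_i\big).
\]
The conjugate $\Lambda_i^*$ is a version of $M_i$ with an entropic barrier. The \emph{center} is the minimizer in
\begin{equation}\label{eq:center}
\Phi=\min_{z\in\cZ}\Big\{\sum_i\Lambda_i^*(z^i)+\lambda\|z\|^2\Big\}.
\end{equation}
It depends only on public data. Algorithm~\ref{alg:stage} describes a complete stage. It uses $\theta=1/(C_0\ell^3)$, where $C_0$ is a sufficiently large constant depending on $d$.

\begin{algorithm}[ht]
\caption{One Stage of the Distributed Cutting-Plane Method}\label{alg:stage}
\begin{algorithmic}[1]
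\State Every agent runs Algorithm~\ref{alg:init}. Set $\beta_i=\theta/N$ for all $i$.
\For{$\lceil1000\,\delta^2/(\theta\lambda)\rceil$ iterations}
\While{the center $z$ has $\theta\lambda\|z^i\|^2>\beta_i$ for some $i$}
\State Double $\beta_i$ for the first such $i$. No communication is needed.
\EndWhile
\State Every agent broadcasts rounded tangent planes of $f_i$ at $w^i$ and of $f_i^*$ at $g^i$, where $z$ is the center.
\EndFor
\State Return the point $z_+$ of Lemma~\ref{lem:cert}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:central}
When the loop of Algorithm~\ref{alg:stage} ends, $m_*\ge-1/4$.
\end{lemma}

The proof is in Appendix~\ref{app:central}.

\subsection{Distributed Convergence Result}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The initial cuts take $O(1+\ell^6\delta^{2-d}/B)$ rounds. The central cuts take $O(\ell+\ell^4\delta^2\sqrt\kappa)$ rounds, even if $B=1$. With
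\[
\delta=\max\big\{(B\sqrt\kappa)^{-1/d},\ \kappa^{-1/4}\big\},
\]
a stage takes $O(\ell^6(1+\kappa^{1/2-1/d}B^{-2/d}))$ rounds. By Lemmas~\ref{lem:cert} and~\ref{lem:central}, it halves $\gamma$. By \eqref{eq:gap} in the original coordinates, we can start from $z_0=0$ with $\gamma=1/(2\mu)$ and stop when $\gamma\le\mu\epsilon^2/2$. This requires $\lceil\log_2(\kappa/\epsilon^2)\rceil$ stages. The bound for $\mathsf G(\epsilon)$ follows from Lemma~\ref{lem:red} with $\kappa=16/\epsilon^2$.
\end{proof}

\subsubsection*{Remark 1}
\emph{An agent uses its function only through $O(1)$ convex subproblems in at most $d$ variables per transmitted cut. On the other hand, \eqref{eq:center} involves the models of all agents. We make no claim about its arithmetic cost, or about networks in which only neighbors communicate.}

\section{A Lower Bound for All Distributed Methods}\label{sec:lower}

\subsection{Pointer Chasing}
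We reduce from the following problem. It is essential that every player may send a number of bits proportional to the number of states.

\begin{lemma}\label{lem:chase}
Let $R\ge1$, and let $K=2R$ players hold independent uniform permutations $\pi_1,\dots,\pi_K$ of a set of $S\ge2000\log_2(10K)$ states. Suppose that they broadcast for $R$ rounds, each sending $b$ bits per round, with $bR\le S/1000$. Then, for a fixed state $s_0$, no function of the messages and the shared randomness equals $\pi_K\cdots\pi_1(s_0)$ with probability $1/2$ or more.
\end{lemma}

The proof is in Appendix~\ref{app:chase}. Our states are the strings in $\{0,1\}^\nu$. By Bene\v s' theorem \cite{benes}, every permutation of $\{0,1\}^\nu$ is a composition of $2\nu-1$ maps, of which the $j$th changes at most coordinate $\min\{j,2\nu-j\}$. We call such a map a \emph{step}. It has the form $s\mapsto s^{T(s)}$, where $T$ is a table of bits, $s^0=s$, and $s^1$ is $s$ with a publicly known coordinate flipped.

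\subsection{A Loosely Coupled System for One Step}\label{sec:step}
We represent the current state by a unit mass. A cone in $\R^d$ can store $\delta^{2-d}$ bits, but reading one of them amplifies any stray mass at that cone by a factor of order $\delta^{-2}$. We therefore read from $q$ cones, chosen so that stray mass meets at most one of them. Storing the same bit $q$ times would let the agents share the work of broadcasting it. The $q$ cones store the bits of a codeword instead.

\paragraph{Parameters.}
Fix a power of two $A$ with $\log_2A\ge\max\{3,12/\eta\}$. By the Gilbert--Varshamov bound there is a code $\Enc\colon\{0,1\}^{A/4}\to\{0,1\}^A$ with minimum distance at least $A/8$. Let $h\ge1$, let $1/\delta\ge2$ be a power of two, and put
\[
q=2^r=A^h,\qquad 2^p=\delta^{2-d},\qquad m=r\lceil p/r\rceil,\qquad\Gamma=3d^2\,8^h\delta^{-2}.
\]
Let $\F$ be the field with $q$ elements. We identify it with $\{0,1\}^r$ and, as a set, with $\{1,\dots,A\}^h$.

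A \emph{key} is a pair $\sigma=(\alpha,\beta)$ with $\alpha,\beta\in\F^{m/r}=\{0,1\}^m$. A state is a pair $s=(\sigma,\iota)$ with $\iota\in\{1,\dots,A/4\}^h$. There are $2^\nu=4^{m-h}q$ states, and $\nu\le3m$. We identify the last $p$ bits of $\alpha$ with a point $u(\sigma)\in\{0,\delta,\dots,1-\delta\}^{d-2}$.

\paragraph{Rectangles.}
Let $t\in\F$, and let $a,b$ be bit strings of length at most $m$. The \emph{$t$-rectangle} $(a,b)$ is the set of keys such that $a$ is a prefix of $\alpha$ and $b$ is a prefix of $\beta+t\alpha$.

A \emph{square} of order $j$ is obtained by fixing the first $j$ field components of $\alpha$ and $\beta$. It is a $t$-rectangle with $|a|=|b|=jr$ for every $t$. A square $Z$ of order $j-1<m/r$ has children $Z_{\xi,\omega}$, indexed by $(\alpha_j,\beta_j)=(\xi,\omega)$. For $e\in\F$, the union $L_Z(t,e)$ of the children with $\omega+t\xi=e$ is a $t$-rectangle with $|a|=(j-1)r$ and $|b|=jr$.

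\paragraph{Encoded table.}
Put $T^h=T$. For $j=h,\dots,1$ define
\[
T^{j-1}(\sigma,\iota_{<j};\,\cdot\,,t_{>j})=\Enc\big(T^j(\sigma,\iota_{<j},\,\cdot\,;t_{>j})\big).
\]
Each application replaces the index $\iota_j$ by an index $t_j\in\{1,\dots,A\}$. In the end there is one bit $T^0(\sigma;t)$ for each key $\sigma$ and each $t\in\F$.

\paragraph{Constraints.}
Every variable has a weight, which is $1$ unless another is given. The variable is \emph{stored} multiplied by the square root of its weight, and all norms and distances refer to stored values. We list the constraints together with the \emph{intended} values of the variables when the current state is $s_*=(\sigma_*,\iota_*)$. The input $x(s)$ and the output $x^+(s)$ are intended to be the indicators of $s_*$ and of its successor.

\begin{enumerate}
\item[C1] Each $t$-rectangle has a variable $y_t(a,b)\ge0$ of weight $1/q$, intended to indicate that it contains $\sigma_*$. Whenever the terms are defined, we require
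\[
y_t(a,b)=y_t(a0,b)+y_t(a1,b),\qquad y_t(a,b)=y_t(a,b0)+y_t(a,b1).
\]

\item[C2] Each square has a variable $y(Z)=\avg_ty_t(Z)$, and $y(Z)=1$ for the square of order $0$. If $Z$ has children, put $\bar y_Z=\avg_{t,e}y_t(L_Z(t,e))$. For all $\xi,\omega$ we require
\begin{equation}\label{eq:lines}
\bar y_Z\le\frac{y(Z)}q,\qquad\avg_ty_t\big(L_Z(t,\omega+t\xi)\big)-\bar y_Z\le\Big(1-\frac1q\Big)y(Z_{\xi,\omega}).
\end{equation}

\item[C3] There are variables $x(\sigma,\iota_{\le j})$ for $0\le j\le h$, intended to indicate the prefixes of $s_*$. Those with $j=h$ are the input. We require $x(\sigma,\iota_{\le j})\le x(\sigma,\iota_{<j})$ for $j\ge1$, and $x(\sigma)\le y(\{\sigma\})$.

\item[C4] For $0\le j\le h$ and $c\in\{0,1\}$ there are variables $e^j_c(\sigma,\iota_{\le j};t_{>j})$ of weight $A^{j-h}$. The intended value is $1$ if $(\sigma,\iota_{\le j})$ is a prefix of $s_*$ and the corresponding entry of $T^j$ is $c$, and it is $0$ otherwise. For $j\ge1$ and each $(\sigma,\iota_{<j},t_{>j})$ there are also variables $v(o)\ge0$ of weight $A^{j-h}$, one for each $o\in\{0,1\}^{A/4}$. For all $\iota_j$, $t_j$ and $c$ we require
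\[
e^j_c(\sigma,\iota_{\le j};t_{>j})\le\sum_{o:\,o_{\iota_j}=c}v(o),\qquad
\sum_{o:\,\Enc(o)_{t_j}=c}v(o)\le e^{j-1}_c(\sigma,\iota_{<j};t_{\ge j}).
\]
The intended $v$ indicates the word $T^j(\sigma,\iota_{<j},\cdot\,;t_{>j})$ if $(\sigma,\iota_{<j})$ is a prefix of $s_*$, and it is zero otherwise.

\item[C5] For each $t$, each $c\in\{0,1\}$ and each $t$-rectangle with $|b|=m$ and $|a|\ge m-p$, there is a vector $\phi_{t,c}(a,b)\in\R^d$ of weight $1/q$. Each of its coordinates has to lie between $-d\,y_t(a,b)$ and $d\,y_t(a,b)$. If $|a|<m$, we require $\phi_{t,c}(a,b)=\phi_{t,c}(a0,b)+\phi_{t,c}(a1,b)$. If the rectangle is a single key $\sigma$, we require
\[
\phi_{t,c}(a,b)=y_t(a,b)\,\big(1,u(\sigma),\|u(\sigma)\|^2\big)-\delta^2e^0_c(\sigma;t)\,(0,0,1).
\]
These equations determine the intended values.

\item[C6] For each vector $\phi=\phi_{t,c}(a,b)$ with $|a|=m-p$ there is one \emph{private} constraint. It requires
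\[
\psi_\sigma(\phi):=\ip{(\|u(\sigma)\|^2,-2u(\sigma),1)}{\phi}\ge0
\]
for all keys $\sigma$ in the rectangle that have $T^0(\sigma;t)\ne c$.

\item[C7] For all $s$ and $c$ we require $x(s)\le e^h_0(s)+e^h_1(s)$ and $e^h_c(s)\le x^+(s^c)$.
\end{enumerate}
Only C6 depends on $T$. It consists of $2q4^m2^{-p}=2\cdot4^h2^{\nu-p}$ polyhedral cones in $\R^d$. All other constraints are \emph{public} scalar linear equations or inequalities.

\paragraph{Computing the averages.}
The averages in C2 involve many variables. We evaluate them by fast Walsh--Hadamard transforms. The normalized transform of size $2^k$ is a product of $k$ orthogonal matrices with two nonzero entries in each row and column. Up to a factor of at most one, $\avg_ty_t(Z)$ and $\bar y_Z$ are first entries of such transforms of stored values.

For the remaining expression let $\chi(e)=(-1)^{\operatorname{Tr}e}$. The matrix $q^{-1/2}\chi(ke)$, $k,e\in\F$, is the normalized transform with its rows permuted. Applying it for each $t$ to the stored values of $y_t(L_Z(t,\cdot))$ gives numbers $\hat y(t,k)$, and Fourier inversion yields
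\[
\avg_ty_t\big(L_Z(t,\omega+t\xi)\big)-\bar y_Z=\frac1q\sum_t\sum_{k\ne0}\hat y(t,k)\,\chi(tk\xi+k\omega).
\]
The map $(t,k)\mapsto(tk,k)$ is injective for $k\ne0$. So the right side is the normalized transform on $\F^2$ of a rearranged subvector of $\hat y$, padded with zeros.

Each of the three linear maps is thus a product of $O(r)$ matrices of norm at most one, with at most two nonzero entries in each row and column. We introduce the intermediate vectors as variables and their defining equations as public constraints, and we impose C2 on the results. Now every constraint has $O(1)$ variables, and every variable occurs in $O(1)$ constraints.

\begin{lemma}\label{lem:step}
The intended values are feasible and have squared norm $O(m^2)$. Conversely, take any values of the variables, and let $\rho^2$ be the sum of their squared distances to the constraint sets. Then every state $s_*$ and its successor $s_+$ satisfy
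\begin{equation}\label{eq:step}
1-x^+(s_+)\le\Big(1+\frac\Gamma q\Big)\big(1-x(s_*)\big)+O(\Gamma m^2\rho).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:step}.

\subsection{Total Number of Rounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (b) follows from part (a) and Lemma~\ref{lem:red} with $\epsilon=4/\sqrt\kappa$. For part (a), let $R=\lfloor\epsilon^{-1+2/d+\eta}B^{-2/d}\rfloor$. We may assume that $R\ge1$, and we show that $R$ rounds are not enough. All limits below are for $\epsilon\to0$, uniformly in $B$.

\emph{Parameters.} Take the least $h$ with $q\ge1/\epsilon$, so that $8^h\le8\epsilon^{-\eta/4}$. Take the least power of two $1/\delta$ with $2^p\ge\epsilon^{-\eta/3}BR$. Then
\[
R\delta^{-2}\le4\epsilon^{-2\eta/3}(R^dB^2)^{1/(d-2)}\le4\epsilon^{-1+\eta/3}.
\]
In particular $\delta^{-2}\le1/\epsilon$ for small $\epsilon$, and $m=O(\log(1/\epsilon))$. The $2R$ permutations of Lemma~\ref{lem:chase} consist of $k=2R(2\nu-1)$ steps, and
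\begin{equation}\label{eq:small}
\epsilon\Gamma m^3k=O(\epsilon^{\eta/12}m^4)=o(1).
\end{equation}
Hence $\Gamma/q\le1/k$ for small $\epsilon$.

\emph{The problem.} Chain the systems of the $k$ steps, so that the output $x_j$ of step $j$ is the input of step $j+1$, and add the constraint $x_0(s_0)=1$. Also add a binary summation tree with leaves $x_k(s)$, nonnegative nodes and root equal to $1$. The walk $s_0,\dots,s_k$ gives a feasible point of norm $O(m\sqrt k)$.

Let $\rho$ now refer to the whole system. Iterating \eqref{eq:step} and applying the Cauchy--Schwarz inequality over the steps gives $x_k(s_k)\ge1-O(\Gamma m^2\sqrt k\rho)$. The tree gives $x_k(s)+x_k(s_k)\le1+O(\nu\rho)$ for $s\ne s_k$. By \eqref{eq:small},
\begin{equation}\label{eq:read}
\rho=O(\epsilon m\sqrt k)\quad\Longrightarrow\quad x_k(s_k)\ge1-o(1),\quad\max_{s\ne s_k}x_k(s)\le o(1).
\end{equation}

Split every public constraint into constraints with at most three variables by introducing partial sums. Then replace every variable by one copy per occurrence, and join the copies by a path of equality constraints. Each replacement has size $O(1)$, so the norm bound and \eqref{eq:read} remain valid.

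Give each constraint to one agent, as an indicator function. Then $|J_i|\le d$ and $|\mathcal I_j|\le3$. Since $4^m\le(2^pq)^2=O(\epsilon^{-d})$, we have $N=O(krq4^m)\le\epsilon^{-(d+3)}$. The feasible point together with $G=0$ is a primal-dual solution. Its norm is at most one after all variables are divided by a fixed number of order $m\sqrt k$.

\emph{The reduction.} Suppose that a protocol solves $\mathsf G(\epsilon)$ in $R$ rounds, and undo the last scaling. A correct output $W$ satisfies all local constraints and is within $O(\epsilon m\sqrt k)$ of $\mathcal V$. Its projection on $\mathcal V$ therefore satisfies the hypothesis of \eqref{eq:read}. So $s_k$ is the state for which the reported copy of $x_k(s)$ is largest. These copies belong to agents with public constraints. Their outputs, and their messages, are functions of the private agents' messages and the shared randomness.

Let player $j$ simulate the private agents in the steps of $\pi_j$. In total it sends at most
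\[
4\nu\,4^h2^{\nu-p}BR\le32\,\nu\,\epsilon^{\eta/12}\,2^\nu\le2^\nu/1000
\]
bits. Moreover $2^\nu\ge\epsilon^{-2}\ge2000\log_2(20R)$. This contradicts Lemma~\ref{lem:chase}.
\end{proof}

\section{Conclusion}\label{sec:concl}
With broadcast communication and free computation, loose coupling lowers the exponent of $1/\epsilon$ in the number of rounds from $1$ to $1-2/d$, and that of $\kappa$ from $1/2$ to $1/2-1/d$. Longer messages save a further factor $B^{2/d}$. For fixed $d\ge3$ and polynomially many agents, no protocol has better exponents. The bounds still differ by subpolynomial factors, and we have not shown that the factor $\log(1/\epsilon)$ in Theorem~\ref{thm:upper} is necessary. It also remains to find an inexpensive way to compute the centers \eqref{eq:center}.

\appendix

\section{Convergence of the Cutting-Plane Method}\label{app:upper}

\subsection{Number of Initial Cuts}\label{app:init}
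We begin with a packing bound. It saves two dimensions because the points and the slopes can be rescaled independently.

\begin{lemma}\label{lem:pack}
Let $\varphi\ge0$ be a finite convex function of at most $d$ variables with $\varphi(0)=s$. Let $b,\tau>0$ with $\tau\ge2cs$. Let $\|x_j\|\le b$, and let $h_j$ be a cut of $\varphi$ that is largest at $x_j$ among the cuts with slope at most $b$. Suppose that
\begin{equation}\label{eq:new}
h_l\big(x_j/(1-c)\big)\le h_j(x_j)-\tau\qquad\text{for all }l<j .
\end{equation}
Then the sequence has length $O(X^{(d-2)/2}\log^4X)$, where $X=2+b^2/\tau$.
\end{lemma}
\begin{proof}
We pad all vectors with zeros to length $d$. Write $h_j(x)=\ip{g_j}x-k_j+s$ and $u_j=h_j(x_j)$. We have $k_j\ge0$ because $h_j(0)\le s$, and $u_j\ge0$ because $0$ is a cut. The choice of $h_j$ and \eqref{eq:new} give
\begin{equation}\label{eq:cross}
\begin{aligned}
\ip{g_j}{x_j}&=u_j+k_j-s,\\
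\ip{g_l}{x_j}&\le u_j+k_l-s&&\text{for all }l,\\
\ip{g_l}{x_j}&\le(1-c)(u_j+k_l-s-\tau)&&\text{for }l<j .
\end{aligned}
\end{equation}
Put $U_j=u_j+\tau$ and $K_j=k_j+\tau$. Both lie in $[\tau,b^2+s+\tau]$. For $l<j$ we obtain
\begin{equation}\label{eq:sep}
\ip{x_j-x_l}{g_j-g_l}\ge c(u_j+k_l)-cs+(1-c)\tau\ge c(U_j+K_l).
\end{equation}

Let $\omega=c^2/6$ and $\xi=c\tau/(32b)$. We sort the indices into classes according to four quantities. The first two are the dyadic intervals that contain $U_j$ and $K_j$. The third concerns the \emph{first} coordinate of $x_j$. Either its absolute value is at most $\xi$, or we record its sign and the interval $(\xi(1+\omega)^{a-1},\xi(1+\omega)^a]$ that contains its absolute value. The fourth treats the \emph{second} coordinate of $g_j$ in the same way. There are $O(\log^4X)$ classes.

Fix a class. Multiply each $x_j$ and each $g_j$ by its own factor in $[1,1+\omega]$, so that the recorded coordinate moves to the outer end of its interval. If that coordinate has absolute value at most $\xi$, use the factor $1$. Call the results $\hat x_j$ and $\hat g_j$.

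Each of the four inner products on the left of \eqref{eq:sep} is multiplied by a factor in $[1,1+3\omega]$. By \eqref{eq:cross}, the two diagonal ones are at least $-s$, and the two others are at most $U_j+K_l$ and $U_l+K_j$. The left side of \eqref{eq:sep} therefore decreases by at most
\[
3\omega\big(2s+U_j+K_l+U_l+K_j\big)\le3\omega\Big(\frac1{2c}+3\Big)(U_j+K_l)\le\frac c2(U_j+K_l).
\]
Hence $\ip{\hat x_j-\hat x_l}{\hat g_j-\hat g_l}\ge c\tau$.

The first two coordinates contribute at most $2\xi\cdot4b=c\tau/4$ each, so the last $d-2$ contribute at least $c\tau/2$. For $d=2$ the class thus has at most one member. For $d>2$ we use $\|x+g\|^2\ge4\ip xg$. It shows that the projections of the points $\hat x_j+\hat g_j$ on the last $d-2$ coordinates are $\sqrt{2c\tau}$-separated. They have norm at most $4b$, so there are $O(X^{(d-2)/2})$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
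Consider one pass of the inner loop, and put $(x,y)=(1-c)(w,g)$. Let $w'=\prox_{f_i}(x+y)$ and $g'=x+y-w'=\nabla f_i(w')$. Since $\ip{w'}{g'}=H_i(w',g')\ge-s_i$, we have $\|w'\|^2+\|g'\|^2\le2r^2+2s_i=b^2$. The tangent planes of $f_i$ at $w'$ and of $f_i^*$ at $g'$ are therefore admissible. Their values at $x$ and $y$ add up to
\[
\ip{g'}x+\ip{w'}y-\ip{w'}{g'}=\ip xy+\|x-w'\|^2\ge(1-c)^2Q(w,g).
\]
The two new cuts do at least as well, so their values at $x$ and $y$ add up to more than $M_i(w,g)+2\tau$. Hence \eqref{eq:new} holds in this pass for $\varphi=f_i$ or for $\varphi=f_i^*+s_i$.

Both functions are nonnegative and equal $s_i$ at the origin, and $b^2/\tau\le2\delta^{-2}+1/c$. Lemma~\ref{lem:pack}, applied to the two subsequences, allows $O(\ell^4\delta^{2-d})$ passes for each of the $O(\ell)$ radii.

If $\|z^i\|\le D$, one of the radii satisfies $\|z^i\|\le r$ and $r^2\le4\|z^i\|^2+\zeta$. Before rounding we then have
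\[
M_i(z^i)\ge(1-c)^2Q(z^i)-4cs_i-8\delta^2\|z^i\|^2-2\zeta .
\]
Rounding costs at most $2\zeta$, which gives \eqref{eq:deficit}. The constant cuts give $M_i\ge-s_i-2\zeta$.
\end{proof}

\subsection{Progress of the Central Cuts}\label{app:central}
We use two facts about a log-concave probability density $e^{-U}$ on $\R^k$. First, every closed half-space that contains the mean has probability at least $1/e$. This is Gr\"unbaum's inequality in the form given in \cite{lv}. Second, $\E U\le\min U+k$. To see this, place the minimizer at the origin. By convexity, $t^k\int e^{-t(U-U(0))}=\int e^{-t(U(y/t)-U(0))}\,dy$ is nondecreasing in $t$, and we differentiate at $t=1$.

\begin{proof}[Proof of Lemma~\ref{lem:central}]
\emph{Bounds on the potential.} Since $\Lambda_i\le M_i^*$, we have $\Lambda_i^*\ge M_i$. The center $z$ therefore satisfies
\begin{equation}\label{eq:philow}
\Phi\ge M(z)+\lambda\|z\|^2\ge-1.02+\lambda\|z\|^2 .
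\end{equation}
We also have $m_*\le H(0)\le1$. So the point $\bar z$ that attains $m_*$ has $\lambda\|\bar z\|^2\le2.02$, and $\|\bar z\|\le D-1$.

Let $L\ge1$ be a Lipschitz constant of all $M_i$ that is polynomial in $\kappa$. Restrict the expectation in $\Lambda_i$ to the ball of radius $\zeta/L$ around $\bar z^i$ and apply Jensen's inequality. This gives $\Lambda_i^*(\bar z^i)\le M_i(\bar z^i)+\zeta+2d\beta_i\log(DL/\zeta)$. With $\beta=\sum_i\beta_i$ and a constant $C_1$, we obtain
\begin{equation}\label{eq:phiup}
\Phi\le m_*+0.01+C_1\ell\beta .
\end{equation}

\emph{The total weight stays small.} Every center has $\|z^i\|\le D$, and $\lambda D^2\le4$. So each weight is doubled at most $\log_2(8N)$ times. Let $z_{(1)},\dots,z_{(t)}$ be the initial center and the centers after each doubling and each broadcast. Let $\Phi_1,\dots,\Phi_t$ be the corresponding values, and put $z_{(0)}=0$ and $\Phi_0=-1.02$.

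Raising $M_i$ lowers $\Lambda_i$. Raising $\beta_i$ does so too, by monotonicity of power means. The objective in \eqref{eq:center} thus only increases. Its strong convexity, and \eqref{eq:philow} for $j=0$, give
\[
\lambda\|z_{(k)}-z_{(j)}\|^2\le\Phi_k-\Phi_j\qquad\text{for }0\le j<k\le t .
\]
We now argue as in the Rademacher--Menshov inequality. Each $z_{(k)}$ is a sum of increments over dyadic intervals, with at most one interval of each of $a=\lceil\log_2(t+1)\rceil$ lengths. Dyadic intervals of the same length do not overlap. By the Cauchy--Schwarz inequality,
\[
\lambda\sum_i\max_k\|z^i_{(k)}\|^2\le a^2(\Phi_t-\Phi_0).
\]
The doubling rule ensures that $\beta_i\le\theta/N+2\theta\lambda\max_k\|z^i_{(k)}\|^2$. By \eqref{eq:phiup}, the final total weight satisfies
\[
\beta\le\theta+2\theta a^2(2.03+C_1\ell\beta).
\]
Here $a=O(\ell+\log C_0)$ and $\theta=1/(C_0\ell^3)$. If $C_0$ is large enough, then $2\theta a^2C_1\ell\le1/2$ and hence $\beta\le11\theta a^2$. For large $C_0$ we thus have, throughout the stage,
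\begin{equation}\label{eq:weights}
(C_1\ell+21d)\beta\le0.05,\qquad-1.02\le\Phi\le1.06 .
\end{equation}

\emph{The gain from one broadcast.} Let $z$ be the center before a broadcast. Each $\Lambda_i^*$ is finite near $0$, so there are $p^i\in\partial\Lambda_i^*(z^i)$ with $p+2\lambda z\perp\cZ$. Let $U_i(y)=M_i(y)-\ip{p^i}y$. Then $z^i=\nabla\Lambda_i(p^i)$ is the mean of the density proportional to $e^{-U_i/\beta_i}$ on the ball. Call agent $i$ \emph{deficient} if $Q_i(z^i)-M_i(z^i)\ge21d\beta_i$.

Let $i$ be deficient, and let $h_i$ be the sum of its two new cuts. By \eqref{eq:target}, $h_i(z^i)\ge Q_i(z^i)$. Draw $y$ from the density above. With probability at least $1/e$,
\[
h_i(y)-\ip{p^i}y\ge h_i(z^i)-\ip{p^i}{z^i}\ge U_i(z^i)+21d\beta_i .
\]
By the second fact and Markov's inequality, $U_i(y)\le U_i(z^i)+20d\beta_i$ with probability at least $0.9$. So with probability at least $1/4$, the model rises at $y$ by at least $2\beta_i$. Consequently $\Lambda_i(p^i)$ falls by at least $-\beta_i\log(1-(1-e^{-2})/4)\ge\beta_i/5$.

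The old potential equals $\min_{z'\in\cZ}\{\ip p{z'}+\lambda\|z'\|^2\}-\sum_i\Lambda_i(p^i)$. With the new $\Lambda_i$, the same expression is a lower bound on the new potential. Hence the broadcast raises $\Phi$ by at least $\frac15\sum_{i\text{ deficient}}\beta_i$.

\emph{Conclusion.} Suppose that $m_*<-1/4$ at the end, and therefore before every broadcast. By \eqref{eq:target}, \eqref{eq:deficit} and \eqref{eq:philow},
\[
\Phi\ge M(z)\ge-0.08-21d\beta-8\delta^2\sum_{i\text{ deficient}}\|z^i\|^2 .
\]
Comparison with \eqref{eq:phiup} and \eqref{eq:weights} shows that $8\delta^2\sum_{i\text{ deficient}}\|z^i\|^2\ge0.1$. Since $\beta_i\ge\theta\lambda\|z^i\|^2$, every broadcast raises $\Phi$ by at least $\theta\lambda/(400\delta^2)$. The total increase is at least $2.5$, which contradicts \eqref{eq:weights}.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

\subsection{Pointer Chasing with Permutations}\label{app:chase}
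\begin{proof}[Proof of Lemma~\ref{lem:chase}]
Fix the shared randomness. We describe an observer who hears the messages and asks extra questions. Given what is already known, each message or answer depends on only one permutation. The permutations therefore remain independent, with $\pi_j$ uniform on some set $\mathcal X_j$.

The observer keeps a set $F_j$ of \emph{fixed} pairs $(a,a')$, for which $\pi_j(a)=a'$ is known. Initially $F_j$ is empty. Player $j$ is \emph{clean} if every pair outside $F_j$ has conditional probability at most $16/(S-|F_j|)$. To clean a player, the observer repeatedly asks about a pair that violates this bound, and adds it to $F_j$ if the answer is yes. This ends, since every answer enlarges $F_j$ or shrinks $\mathcal X_j$.

The observer also keeps a \emph{frontier} $j$, initially $1$. At the start of each round, player $j$ is clean, and the state at which the walk enters $\pi_j$ is known and is not in the domain of $F_j$. The messages of a round are simultaneous, so they may be heard in any order. The observer proceeds as follows.
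\begin{enumerate}
\item Hear and clean all players after $j$.
\item Ask for the next state of the walk. Follow fixed pairs through players $j+1,j+2,\dots$ for as long as possible. These players are \emph{skipped}, and the next one becomes the frontier.
\item Hear the remaining players.
\end{enumerate}
The process stops if the frontier passes $K$.

\emph{Few pairs become fixed.} While player $j$ is after the frontier, consider
\[
Y_j=2^{|F_j|}\sqrt{(S-|F_j|)!/|\mathcal X_j|}\ \ge\ 2^{|F_j|}.
\]
Initially $Y_j=1$. A message whose values have probabilities $P_a$ multiplies $Y_j$ in expectation by $\sum_a\sqrt{P_a}\le2^{b/2}$. A cleaning question about a pair of probability $P$ multiplies it in expectation by
\[
\frac{2P}{\sqrt{P(S-|F_j|)}}+\sqrt{1-P}\le\frac P2+1-\frac P2=1 .
\]
The set $F_j$ does not change once the frontier has reached or passed $j$. So its final size satisfies $\E\,2^{|F_j|}\le2^{S/2000}$. Call it an \emph{overflow} if some $|F_j|$ exceeds $S/1000$. This has probability at most $K2^{-S/2000}\le0.1$.

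\emph{Few players are skipped.} Consider item 2 with frontier $j$, before any overflow. The answer $a$ lies outside the range of $F_j$, and each value has probability at most $32/S$. Let $n(a)$ be the length of the chain of fixed pairs that starts from $a$ at player $j+1$. The expected number of skipped players is at most $(32/S)\sum_an(a)$, where $a$ runs over the states outside the range of $F_j$.

No fixed pair is counted twice in these sums. Within a round the chains are disjoint, because the maps are injective. Suppose that a pair were counted at frontier $j$ and again at frontier $j'>j$. Tracing it backwards, the first chain contains a pair of $F_{j'}$ whose image is the start of the second chain. But that start lies outside the range of $F_{j'}$.

The expected total number of skips before an overflow is therefore at most $0.032K$. To pass all $K$ players in $R$ rounds, at least $K/2$ must be skipped. The probability that this happens without an overflow is at most $0.064$.

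In the remaining case there is a clean frontier $j\le K$ after the last round, with $|F_j|\le S/1000$. Each value of the next state then has conditional probability at most $32/S$. The later maps are bijections independent of $\pi_j$, so the same holds for the final state. The success probability is at most $0.1+0.064+32/S<1/2$.
\end{proof}

\subsection{Error Propagation in One Step}\label{app:step}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{Intended values.} Constraints C1, C3, C4, C5 and C7 are immediate. In \eqref{eq:lines}, all terms vanish unless $\sigma_*\in Z$. If $\sigma_*\in Z$, then $\bar y_Z=1/q$. The average over $t$ is $1$ for the child that contains $\sigma_*$. For any other child it is at most $1/q$, since two distinct pairs $(\xi,\omega)$ have the same value of $\omega+t\xi$ for at most one $t$.

In C6 we have $\phi=0$ unless the rectangle contains $\sigma_*$. In that case
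\[
\psi_\sigma(\phi)=\|u(\sigma)-u(\sigma_*)\|^2-\delta^2e^0_c(\sigma_*;t).
\]
If $\sigma\ne\sigma_*$, the first term is at least $\delta^2$, because distinct keys in the rectangle differ in the last $p$ bits of $\alpha$. If $\sigma=\sigma_*$, the inequality is only imposed when the second term vanishes.

For each $t$, only $O(m^2)$ variables in C1 and C5 are nonzero, and they are bounded and have weight $1/q$. Each of the $O(h)$ layers of C3 and C4 has squared norm $O(1)$. Only $O(m/r)$ squares contain $\sigma_*$, and each of them contributes $O(r)$ intermediate vectors of norm at most one. The squared norm is thus $O(m^2)$.

\emph{Size of the violations.} Now take arbitrary values. By the violation of a linear equation or inequality we mean the amount by which it fails in the form written in Section~\ref{sec:step}. All coefficients there are $O(1)$. Suppose that we have $P$ disjoint groups of constraints whose variables have weight at least $1/(AP)$. The largest violation in a group is at most $O(\sqrt P)$ times the largest distance in that group. By the Cauchy--Schwarz inequality, its average over the groups is $O(\rho)$.

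In particular, let $\rho_t$ be the largest violation among the constraints in C1, C5 and C6 with index $t$. Then $\avg_t\rho_t=O(\rho)$. The relations in C2 hold up to $O(r\rho)$, because each of the $O(r)$ matrices used to compute them has norm at most one.

\emph{Stray mass.} Write $\sigma_*=(\alpha,\beta)$. Let $Y_t(i,j)$ be the value of $y_t$ at the prefix of $\alpha$ of length $i$ and the prefix of $\beta+t\alpha$ of length $j$. For $i\ge1$, let $D_t(i,j)$ be the value obtained when the last bit of the first prefix is flipped. Put $\Delta_t=\sum_{i=1}^mD_t(i,m)$. By C1,
\[
D_t(i,j+1)\le D_t(i,j)+2\rho_t,\qquad D_t(i,j)\le Y_t(i-1,j)-Y_t(i,j)+\rho_t .
\]
For $(j-1)r<i\le jr$ we use the first inequality to pass from $D_t(i,m)$ to $D_t(i,jr)$, and then we sum the second one. This gives
\[
\Delta_t\le\sum_{j=1}^{m/r}\big[Y_t((j-1)r,jr)-Y_t(jr,jr)\big]+O(m^2\rho_t).
\]
Let $Z_j$ be the square of order $j$ that contains $\sigma_*$. By C2, the average over $t$ of the $j$th bracket is at most $(y(Z_{j-1})-y(Z_j))/q+O(r\rho)$. The sum telescopes, and C3 gives
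\begin{equation}\label{eq:stray}
\avg_t\Delta_t\le\frac{1-x(s_*)}q+O(m^2\rho).
\end{equation}

\emph{Reading the cones.} Let $E^j$ be the average over $t_{>j}$ of $e^j_c(\sigma_*,(\iota_*)_{\le j};t_{>j})$, where in each term $c$ is the complement of the corresponding entry of $T^j$.

Fix $t$ and put $c=1-T^0(\sigma_*;t)$. Let $\phi$ be the vector in C6, with indices $t$ and $c$, whose rectangle contains $\sigma_*$. Then $\psi_{\sigma_*}(\phi)\ge-\rho_t$. By C5, and up to $O(m\rho_t)$, the vector $\phi$ is the sum of the vector at $\{\sigma_*\}$ and the vectors at the rectangles with values $D_t(i,m)$ for $i>m-p$.

On the first of these vectors, $\psi_{\sigma_*}$ equals $-\delta^2e^0_c(\sigma_*;t)+O(\rho_t)$. On each of the others it is at most $3d^2D_t(i,m)+O(\rho_t)$, since the absolute values of its coefficients add up to at most $3d$. The remaining terms of $\Delta_t$ are at least $-\rho_t$. Hence $\delta^2e^0_c(\sigma_*;t)\le3d^2\Delta_t+O(m\rho_t)$, and
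\begin{equation}\label{eq:cones}
E^0\le3d^2\delta^{-2}\avg_t\Delta_t+O(\delta^{-2}m\rho).
\end{equation}

\emph{Decoding.} Fix $j\ge1$ and $t_{>j}$, and consider the group of constraints in C4 that belongs to the prefix $(\sigma_*,(\iota_*)_{<j})$. Let $o_*$ be its true word and $\rho'$ its largest violation, and put $V=\sum_{o\ne o_*}v(o)$.

The variable $e^j_c$ with the wrong bit $c$ is at most $V+O(\rho')$. For $o\ne o_*$, the codewords $\Enc(o)$ and $\Enc(o_*)$ differ in at least $A/8$ places. So the average over $t_j$ of the variables $e^{j-1}_c$ with the wrong bit is at least $V/8-O(\rho')$. Averaging over the $A^{h-j}$ groups gives $E^j\le8E^{j-1}+O(\rho)$. Therefore
\begin{equation}\label{eq:decode}
E^h\le8^hE^0+O(8^h\rho).
\end{equation}

Finally, C7 gives $x^+(s_+)\ge x(s_*)-E^h-O(\rho)$. Together with \eqref{eq:stray}--\eqref{eq:decode}, this proves \eqref{eq:step}.
\end{proof}

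\begin{thebibliography}{99}
\small
\bibitem{ak} D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
\bibitem{akhw} M. Annergren, S. Khoshfetrat Pakazad, A. Hansson and B. Wahlberg. A distributed primal-dual interior-point method for loosely coupled problems using ADMM. arXiv:1406.2192.
\bibitem{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NIPS}, 2015. arXiv:1506.01900.
\bibitem{ack} S. Assadi, Y. Chen and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In \emph{STOC}, 2019. arXiv:1904.04720.
\bibitem{benes} V. E. Bene\v s. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 3, 2011.
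\bibitem{be} S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{COLT}, 2015.
\bibitem{dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In \emph{NeurIPS}, 2022.
\bibitem{dud} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.
\bibitem{fwk} J. Feldman, M. J. Wainwright and D. R. Karger. Using linear programming to decode binary linear codes. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{ghad} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In \emph{STOC}, 2024. arXiv:2403.19146.
\bibitem{gb} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 62, 2017.
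\bibitem{gpw} M. G\"o\"os, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.
\bibitem{pha} S. Khoshfetrat Pakazad, A. Hansson and M. S. Andersen. Distributed primal-dual interior-point methods for solving loosely coupled problems using message passing. arXiv:1502.06384.
\bibitem{kim} D. Kim. Accelerated proximal point method for maximally monotone operators. \emph{Math. Program.}, 190, 2021.
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem{myz} X. Mao, G. Yang and J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. In \emph{ITCS}, 2025.
\bibitem{ns} I. Necoara and J. A. K. Suykens. An interior-point Lagrangian decomposition method for separable convex optimization. arXiv:1302.3136.
\bibitem{nw} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22, 1993.
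\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity}, 3, 1987.
\end{thebibliography}

\end{document}
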